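# Storage versus Communication in Perfectly Secure Distributed Multi-User Secret Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**—In distributed multi-user secret sharing, a dealer loads symbols into $n$ passive storage nodes so that each of $m$ users can recover its own secret from the nodes it has access to. The known perfectly secure protocols minimize either the storage or the number of stored symbols that the users download. We ask whether one protocol can do both. Let $m=\binom nk$ with $k\le n/2$, in which case minimum communication forces the access sets to be all the $k$-subsets of the nodes. We show that for all sufficiently large $n$, all $3\le k\le n/2$, and every field with at least $m$ elements, there is a perfectly secure protocol in which each user downloads $k$ symbols and exactly $m-1+k\lceil (m-1)/(n-k)\rceil$ symbols are stored. No perfectly secure protocol on this access structure stores less, however much its users download. For $k=2$ and large $n$ the two goals conflict, and we determine their trade-off asymptotically. For an arbitrary access structure and the same fields, minimum storage is attained with $O(\log m)$ downloads per user from each of its nodes, and this order is best possible.

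**Index Terms**—Secret sharing, distributed storage, multi-user security, Lovász local lemma

## I. Introduction

The schemes of Shamir [2] and Blakley [3] protect a single secret whose shares are handed directly to the participants. Soleymani and Mahdavifar [1] proposed a setting in which every user has a secret of its own and the shares are placed in storage nodes. A user can inspect everything in the nodes it has access to, including symbols meant for others. Under *weak* secrecy it learns nothing about any single other secret. Under *perfect* secrecy it learns nothing about all the other secrets jointly.

The central construction of [1] serves $\binom nk$ users with minimum storage and minimum communication at once, but it is only weakly secure. The perfectly secure protocol of [1] keeps the minimum communication and stores $k$ symbols per secret. Wu, Liu and Kang [4] later characterized the storage that perfect secrecy requires on any given access structure. Their decoders may use every symbol in the access set, which can be exponentially many in $n$.

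In this paper, we ask how much the users must download when a perfectly secure protocol stores as little as possible. In the setting of [1] with $n$ large, no extra download is needed unless $k=2$.

### A. System Model

The nodes are indexed by $[n]=\{1,\dots,n\}$. The *access structure* $\mathscr A$ consists of $m\ge2$ subsets of $[n]$, and we identify each user with its access set. We write $\mathscr K(n,k)$ for the family of all $k$-subsets of $[n]$. The secrets $s_A\in\mathbb F_q$, $A\in\mathscr A$, are independent and uniform.

**Definition 1.** A *layout* consists of disjoint sets $V_1,\dots,V_n$, which index the symbols stored in the nodes, and a *read set* $R_A\subseteq V_A:=\bigcup_{i\in A}V_i$ for each user $A$. A *perfectly secure distributed secret sharing protocol* (DSSP) is a layout together with a randomized encoder that maps the secrets to symbols $y_v\in\mathbb F_q$, such that for every $A\in\mathscr A$:

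i) $s_A$ is a function of $(y_v)_{v\in R_A}$;

ii) $(y_v)_{v\in V_A}$ is independent of $(s_B)_{B\ne A}$.

Let $w_i=|V_i|$. The *storage*, *storage overhead* and *communication complexity* are
$$N=\sum_i w_i,\qquad \mathrm{SO}=N/m,\qquad C=\sum_A|R_A|.$$
Following [1], a DSSP is *communication-optimal* if it minimizes $C$ for the given $n$ and $m$. It is *tight* if every user reads exactly one symbol from each of its nodes.

The nodes are passive and only return stored symbols. Nodes that can compute could shorten the download of a linear protocol by combining symbols, but $C$ would still count the symbols read.

### B. Main Results

Let $m=\binom nk$ with $1\le k\le n/2$, and put
$$N^*=m-1+k\left\lceil\frac{m-1}{n-k}\right\rceil .\tag{1}$$
Every communication-optimal DSSP is tight and has access structure $\mathscr K(n,k)$. Every perfectly secure DSSP on this structure has $N\ge N^*$ (Section II).

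Our main result, Theorem 8, is that a tight perfectly secure DSSP with $N=N^*$ exists whenever $3\le k\le n/2$, $q\ge m$, and $n$ exceeds an absolute constant. Its storage overhead is $n/(n-k)+O(k/m)$. For the maximum number of users, $k=\lfloor n/2\rfloor$, this lowers the overhead of the perfectly secure protocol of [1] from $\lfloor n/2\rfloor$ to $2+o(1)$ with the same communication.

*Table I: Protocols on $\mathscr K(n,k)$ for $3\le k\le n/2$ and large $n$ and $q$.*

| Protocol | Secrecy | Storage | Downloads per user |
|---|---|---|---|
| [1, Section IV] | weak | $m$ | $k$ |
| [1, Section III] | perfect | $km$ | $k$ |
| [4] | perfect | $N^*$ | up to $k\lceil (m-1)/(n-k)\rceil$ |
| Theorem 8 | perfect | $N^*$ | $k$ |

For $k=2$ we prove that $N+C\ge4m$. We attain equality for every $N$ from $(1+o(1))m$ to $2m$ when $q\ge m$ (Theorem 11). In this range, each stored symbol that is saved costs exactly one download.

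Finally, on any access structure and for $q\ge m$, every feasible choice of $w_1,\dots,w_n$ remains feasible when a user may read at most $20\ln m$ symbols per node (Theorem 13). The logarithm is necessary in general (Theorem 14).

### C. Related Works

The capacity region of a given access structure was determined by Khalesi, Mirmohseni and Maddah-Ali [5] for weak secrecy, and in [4] for perfect secrecy. These regions place no limit on downloads. Users that request several secrets are studied in [6]. For a single secret, download and read costs are minimized in [7], [8]. Private local decoding [9] requires secrecy of the symbols that a decoder reads, whereas here it is required of the much larger set $V_A$.

The closest work is [4]. Our Lemma 1 is its argument, which combines Hall's theorem with generic coefficients, adapted to read sets smaller than access sets. The new task is to find read sets of minimum size that satisfy $m$ Hall conditions at once, with essentially no spare symbols. We use first-moment estimates of the kind introduced for expanders by Pinsker [10], together with the local lemma for permutations [11]–[13].

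## II. Admissible Layouts and Lower Bounds

In this section, the design of a DSSP is reduced to a matching problem.

**Definition 2.** A layout is *admissible* if, for every user $L$ and every $S\subseteq\mathscr A\setminus\{L\}$,
$$\Big|\bigcup_{A\in S}R_A\setminus V_L\Big|\ge|S|.\tag{2}$$

By Hall's theorem, this means that for every $L$ the other users can be matched to distinct symbols that they read and that lie outside $V_L$.

**Lemma 1** (cf. [4]). *The layout of a perfectly secure DSSP is admissible. If $q\ge m$, every admissible layout is the layout of a linear perfectly secure DSSP.*

*Proof:* Given the symbols in $V_L$, the secrets of $S$ have entropy $|S|\log q$. They are determined by the further symbols counted in (2). This proves the first claim.

For the second, let $M$ be the $m\times N$ matrix with a separate indeterminate at each entry $(A,v)$ with $v\in R_A$, and zeros elsewhere. For each $L$, the matching gives a nonzero minor whose rows are all users except $L$ and whose columns lie outside $V_L$. The product of these $m$ minors has degree at most $m-1<q$ in each indeterminate. Hence it is nonzero at some point over $\mathbb F_q$, which we fix.

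Row $L$ is supported in $V_L$, and it is nonzero because it occurs in the minor of another user. The other rows are independent outside $V_L$. Thus $M$ has rank $m$.

The dealer stores a uniformly random solution of $M\mathbf y=\mathbf s$. User $A$ decodes with row $A$. The vector $\mathbf y$ is uniform on $\mathbb F_q^N$, so the minor for $L$ shows that $(s_A)_{A\ne L}$ is uniform given the symbols in $V_L$. ∎

In the next two lemmas, $m=\binom nk$ and $1\le k\le n/2$. The bound in the first is from [1], and we add the case of equality.

**Lemma 2.** *A perfectly secure DSSP with $n$ nodes and $m$ users has $C\ge km$. Equality forces it to be tight with access structure $\mathscr K(n,k)$.*

*Proof:* Let $\tilde A$ be the set of nodes from which $A$ reads. By (2), $\tilde A\not\subseteq B$ for $B\ne A$. The LYM inequality [14] then gives $\sum_Af(|\tilde A|)\le1$, where $f(j)=1/\binom nj$.

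The sequence $f$ is strictly convex [1, Appendix A], and $f(k)<f(k-1)$. So there is $\lambda>0$ with $f(j)\ge 1/m-\lambda(j-k)$ for all $j$, with equality only at $j=k$. Summing gives $C\ge\sum_A|\tilde A|\ge km$.

If $C=km$, the sets $\tilde A$ are all the $k$-subsets, and one symbol is read from each of their nodes. Also $A=\tilde A$, since otherwise $A$ would contain some $\tilde B$ with $B\neq A$. ∎

**Lemma 3.** *Every perfectly secure DSSP on $\mathscr K(n,k)$ has $N\ge N^*$.*

*Proof:* Let $L$ consist of the $k$ largest nodes. By (2), the other $n-k$ nodes hold at least $m-1$ symbols. One of them, and hence every node of $L$, holds at least $\lceil(m-1)/(n-k)\rceil$. ∎

## III. DSSP with Optimal Storage and Communication

In this section and the appendices, $\mathscr A=\mathscr K(n,k)$, $3\le k\le n/2$, and $n$ is large. All asymptotic estimates are uniform in $k$. Put
$$\alpha=\frac kn,\qquad d=k(1-\alpha),\qquad D=\binom{n-1}{k-1}=\alpha m .$$
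Each node belongs to $D$ users, and $(n-k)D=dm$. For every fixed integer $c\ge0$,
$$k^c/D=O(n^{-2}).\tag{3}$$
This follows from $D\ge\binom{n-1}2$ when $k\le c+3$, and from $D\ge\binom{n-1}{c+2}$ otherwise.

### A. A Random Layout

Let $u=\lceil(m-1)/(n-k)\rceil$. Give $u-1$ symbols to each of $(n-k)u-(m-1)$ nodes, and $u$ symbols to each remaining node. Then $N=N^*\le3m$. For every user $L$, the number of symbols outside $V_L$ lies between $m-1$ and $m-1+k$.

An *incidence* at node $i$ is a pair $(A,i)$ with $i\in A$. Distribute $D$ *slots* as evenly as possible among the symbols of each node, and let $d_v$ be the number of slots of $v$. Independently at each node, choose a uniformly random bijection from its incidences to its slots. From node $i$, user $A$ reads the symbol whose slot is assigned to $(A,i)$. Every outcome is a tight layout with storage $N^*$.

Since $w_i=D/d+O(1)$, (3) gives $D/w_i=d+O(1/n)$. Moreover, $d=3-9/n$ for $k=3$, and $d\ge4-16/n$ for $k\ge4$. Therefore
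$$2\le d_v\le2d\ \text{ for all } v,\qquad |\{v:d_v=2\}|=O(m/n).\tag{4}$$

We will exclude the failures of (2) with the local lemma. A *pattern* $P$ is a nonempty set of pairs, each consisting of an incidence and a slot at the same node, in which no incidence or slot is repeated. It *occurs* if the bijections contain all its pairs. Set
$$\delta=\frac1{k\sqrt n},\qquad\beta=(1-\delta)^{-2},$$
and call $\beta^{|P|}\Pr(P\text{ occurs})$ the *weight* of $P$. Note that $\beta^k=1+O(n^{-1/2})\le2$.

**Lemma 4.** *Consider a family of patterns. Suppose that for each incidence and each slot, the members using it have total weight at most $\delta$. Then in some outcome no member occurs.*

*Proof:* Write $P\sim P'$ if $P\ne P'$ and they share an incidence or a slot. The local lemma for independent random permutations [13, Theorem 1.1 and the following remark] gives the conclusion if there are $x_P\in[0,1)$ with
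$$\Pr(P\text{ occurs})\le x_P\prod_{P'\sim P}(1-x_{P'})\quad\text{for all }P.$$
Take $x_P$ to be the weight. Grouping the factors by the $2|P|$ incidences and slots of $P$ shows that the product is at least $(1-\delta)^{2|P|}=\beta^{-|P|}$. ∎

### B. Excluding the Obstructions

A *deficient triple* of size $t$ consists of a user $L$, a set $S$ of $t+1$ other users with $\sum_{A\in S}|A\setminus L|\ge2t$, and a set $T$ of $t$ symbols outside $V_L$. A pattern *realizes* the triple if its incidences are exactly the $(A,i)$ with $A\in S$ and $i\in A\setminus L$, and all its slots belong to symbols of $T$.

Fix $\min(3,d_v)$ slots of each symbol $v$ and call them *active*. Let $\varepsilon=10^{-5}$. We consider four types of patterns:

1. Patterns with $2t$ pairs, $1\le t\le60$, that involve exactly $t$ symbols and $t+1$ users, all of these users being subsets of one $(k+t)$-set of nodes.
2. Patterns that realize a deficient triple with $60<t\le\varepsilon m$.
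3. Patterns that realize a deficient triple with $\varepsilon m<t\le(1-\varepsilon)m$.
4. Patterns whose slots are exactly the active slots of $t\le\varepsilon m$ symbols, and whose incidences belong to at most $t-1$ users.

**Lemma 5.** *If no pattern of these types occurs, the layout is admissible.*

*Proof:* Suppose that (2) fails for $L$. Take a minimal violating set $S$, let $T=\bigcup_{A\in S}R_A\setminus V_L$, and put $t=|T|$. Every user other than $L$ has a node outside $L$, so $t\ge1$.

By minimality, $|S|=t+1$, and the bipartite graph joining the users of $S$ to the symbols of $T$ that they read is connected. This graph has $\sum_{A\in S}|A\setminus L|$ edges, so that sum is at least $2t$. Thus a pattern realizing the deficient triple $(L,S,T)$ occurs. It has type 2 or 3 if $60<t\le(1-\varepsilon)m$.

Suppose that $t\le60$. Every user in $S$ is contained in the union of $L$ and the at most $t$ nodes that meet $T$. A spanning tree of the graph therefore gives a pattern of type 1.

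Suppose that $t>(1-\varepsilon)m$, and let $t'=m-1-t$, so that $1\le t'<\varepsilon m$. At least $t'$ symbols lie outside $V_L\cup T$. They are read only by the $t'-1$ users outside $S\cup\{L\}$. Any $t'$ of them give a pattern of type 4. ∎

**Lemma 6.** *The patterns of type 1 that use a given incidence or slot have total weight $O(1/(kn))$.*

*Proof:* Fix $t\le 60$ and an incidence $(A,i)$. There are at most $n^t$ choices for the $(k+t)$-set containing $A$. There are then at most $(k+t)^{t^2}$ choices for the other users, $((k+t)D)^t$ for the symbols, and $(2dt(t+1))^{2t}$ for the pairs. This gives $O(k^c(nD)^t)$ patterns, for an absolute constant $c$.

If a slot is given instead, there are $D$ choices for its incidence, but one symbol is already fixed. The same bound follows.

Each pattern has weight $O(D^{-2t})$. The total is $O(k^cn/D)$, which is $O(1/(kn))$ by (3). ∎

**Lemma 7.** *The patterns of types 2, 3 and 4 have total weight $O(1/m)$.*

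Types 2 and 4 are treated in Appendix A, and type 3 in Appendix B. The main result now follows.

**Theorem 8.** *There is an absolute constant $n_0$ with the following property. If $n\ge n_0$, $3\le k\le n/2$, $m=\binom nk$ and $q\ge m$, then there is a tight, linear, perfectly secure DSSP on $\mathscr K(n,k)$ with*
$$C=km,\qquad N=m-1+k\left\lceil\frac{m-1}{n-k}\right\rceil .$$
*It is communication-optimal, and it has the least storage of all perfectly secure DSSPs on $\mathscr K(n,k)$.*

*Proof:* By Lemmas 6 and 7, the patterns of the four types that use a given incidence or slot have total weight $O(1/(kn)+1/m)$. For large $n$ this is at most $\delta$. Lemmas 4 and 5 give an admissible layout, and Lemma 1 turns it into a DSSP. Optimality follows from Lemmas 2 and 3. ∎

**Remark 1.** The protocol also has the balance properties sought in [1, Section V]. The sizes of the nodes differ by at most one, and exactly $D$ symbols are downloaded from each node.

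## IV. DSSP with Two Nodes per User

In this section, $\mathscr A=\mathscr K(n,2)$ with $n\ge4$, so the users are the edges of a complete graph on the nodes. We show that Theorem 8 does not extend to this case.

**Lemma 9.** *Every perfectly secure DSSP on $\mathscr K(n,2)$ has $N+C\ge4m$.*

*Proof:* Fix a node $i$. By (2) with $L=\{a,b\}$, each of the users $\{i,a\}$ and $\{i,b\}$ reads a symbol of node $i$, and together they read at least two different ones. Hence at most $w_i$ of the $n-1$ users of node $i$ read only one of its symbols. So at least $2(n-1)-w_i$ symbols are downloaded from node $i$. Sum over $i$. ∎

We next construct layouts that meet this bound. Let $n\ge9$, and let $p$ be the largest prime with $p^2\le n$. Then $p$ is odd and $p=(1-o(1))\sqrt n$. Identify $p(p-1)$ of the nodes with the points of $\mathbb F_p^*\times\mathbb F_p$. Each of the $p^2$ non-vertical lines of $\mathbb F_p^2$ contains one such node for each first coordinate in $\mathbb F_p^*$.

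By Walecki's construction [15], the complete graph on $\mathbb F_p^*$ decomposes into $(p-1)/2$ Hamilton paths. Let $Q(\ell,j)$ be the copy of the $j$-th path on the line $\ell$. These paths are edge-disjoint and cover $p^2\binom{p-1}2=(1-o(1))m$ users. Regard each remaining user as a path with one edge. The users are now partitioned into $g=o(m)$ paths. The layout is as follows.

i) Every path has its own symbol in each of its nodes. A user reads the two symbols of its path in its two nodes.

ii) For each interior node $i$ of $Q(\ell,j)$, one of the two users of this path at $i$ reads an *extra* symbol. It is the symbol of $Q(\ell',j)$ in node $i$, where $\ell'$ is the line through $i$ whose slope exceeds that of $\ell$ by one.

This layout has $N=m+g$ and $C=2m+(m-g)$.

**Lemma 10.** *The layout is admissible.*

*Proof:* If any one node of a path is declared its root, the edges can be matched to the other nodes by directing them away from the root. So a path can match all its users to its own symbols whenever at most one of these symbols is unavailable.

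Fix $L=\{a,b\}$. Deleting the user $L$ splits its path into two paths, each meeting $L$ once. Any other path that contains both $a$ and $b$ has the form $Q(\ell,j)$, where $\ell$ is the line through $a$ and $b$. On such a path, choose a node $i$ strictly between $a$ and $b$, and match the user with the extra symbol at $i$ to that symbol. Deleting this user again leaves two paths, each meeting $L$ once.

The extra symbol belongs to $Q(\ell',j)$, which avoids $L$ because $\ell'$ meets $\ell$ only in $i$. Different values of $j$ borrow from different paths. Every path that remains has therefore lost at most one symbol, and the matching can be completed. ∎

**Theorem 11.** *Every perfectly secure DSSP on $\mathscr K(n,2)$, $n\ge4$, satisfies $N\ge m$, $C\ge2m$ and $N+C\ge4m$. Conversely, there is $g=o(m)$ such that, for $n\ge9$, $q\ge m$ and every integer $N$ with $m+g\le N\le2m$, some perfectly secure DSSP on $\mathscr K(n,2)$ has storage $N$ and $C=4m-N$.*

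*Proof:* The bounds follow from correctness and Lemmas 2 and 9. Lemmas 1 and 10 settle $N=m+g$. If a user reads two symbols from one node, let it read instead a new symbol of that node that nobody else reads. This preserves admissibility, increases $N$ by one and decreases $C$ by one. The step can be applied $m-g$ times. ∎

**Corollary 12.** *Let $n\ge n_0$, $1\le k\le n/2$, $m=\binom nk$ and $q\ge m$. The least storage of a communication-optimal perfectly secure DSSP with $n$ nodes and $m$ users is $N^*$ if $k\ne2$, and $2m$ if $k=2$.*

*Proof:* Combine Lemma 2 with Theorems 8 and 11. For $k=1$, storing each secret in its own node gives $N=m=N^*$. ∎

## V. DSSP with an Arbitrary Access Structure

We now bound the communication needed for minimum storage in general. The proof uses the estimate of Erdős and Rényi [16] for matchings in random bipartite graphs, which we repeat.

**Theorem 13.** *Suppose that some perfectly secure DSSP on $\mathscr A$ has node sizes $w_1,\dots,w_n$. Then for every $q\ge m$ there is one over $\mathbb F_q$, with no larger nodes, in which each user reads at most $20\ln m$ symbols from each of its nodes. In particular, minimum storage is attained with $C\le20\ln m\sum_A|A|$.*

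*Proof:* For each $L$, fix a matching given by Lemma 1, and let $U_{i,L}$ be the set of users matched into node $i$. Fix $i$ and keep $w=\min(w_i,m)$ of its symbols, so that $|U_{i,L}|\le w$. By Lemma 1, it suffices to choose the reads from node $i$ so that every $U_{i,L}$ can still be matched into this node.

If $w\le10\ln m$, let every user of the node read all of it. Otherwise, let each of its users read each symbol independently with probability $(10\ln m)/w$. Pad $U_{i,L}$ to size $w$ with dummy users that read in the same way.

If there is no perfect matching, then some $a$ users read none of some $b$ symbols, where $a+b=w+1$. With $j=\min(a,b)$, there are at most $2m^{2j-1}$ such choices, each of probability at most $m^{-5j}$. The failure probability, summed over $j$ and $L$, is at most $4m^{-3}$.

By the Chernoff bound, some user reads more than $20\ln m$ symbols with probability at most $m\cdot m^{-10/3}$. The two probabilities sum to less than one. ∎

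**Theorem 14.** *For infinitely many $m$, there is an access structure with $m$ users and $\sum_A|A|\le3m$ on which, for $q\ge m$, every perfectly secure DSSP of minimum storage has $C\ge(\frac14-o(1))\,m\log_2m$.*

*Proof:* Let $g=\binom{2r}r$, and take disjoint sets of nodes $X$ and $Y$ with $|X|=g$ and $|Y|=2r$. Every pair $\{x,y\}$ with $x\in X$ and $y\in Y$ is a user. For each set $Z$ that is either $X$ or an $r$-subset of $Y$, add two *twin* users. Each twin has access to $Z$ and to one new private node. Then $m=2g(r+1)+2$ and $\sum_A|A|=6rg+4g+2\le3m$.

Apply (2) with $L$ a twin. The other twin shows that every private node holds a symbol. For $Z\subseteq Y$, the users $\{x,y\}$ with $y\in Z$ show that $w_x\ge r$. For $Z=X$, the users containing a given $y$ and a node of $X$ show that $w_y\ge g$.

These sizes suffice when every user reads all its nodes. Given $L$, match each twin to its private node. Match $\{x,y\}\ne L$ into node $y$ if $y\notin L$, and into node $x$ otherwise. Hence every DSSP of minimum storage has $w_x=r$ for all $x\in X$.

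In such a DSSP, suppose that a symbol of node $x$ is skipped by $r$ of the users $\{x,y\}$. Their nodes $y$ form a set $Z$, and (2) fails for a twin of $Z$. So each symbol in $X$ is read at least $r+1$ times, and $C\ge gr(r+1)=r(m-2)/2$. Finally, $\log_2m=2r+O(\log r)$. ∎

For comparison, the protocol of [1] that shares each secret separately has $C\le3m$ on this structure.

## VI. Conclusion and Future Work

For $\binom nk$ users, $3\le k\le n/2$, large $n$ and $q\ge m$, perfect secrecy is compatible with minimum communication and with the minimum storage of the corresponding access structure. For $k=2$ there is a linear trade-off. On general access structures, minimum storage can cost a logarithmic number of reads per user and node, and it never costs more.

Several problems remain. Theorem 8 is an existence result, and its proof gives a very large $n_0$. An explicit layout and a smaller field would both be useful. Theorem 11 leaves the trade-off open for $o(m)$ values of $N$ next to the minimum. We have also not determined the least storage of communication-optimal protocols when $m$ is not a binomial coefficient of $n$.

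## Appendix A

Here we prove Lemma 7 for types 2 and 4. We use $t!\ge(t/e)^t$ and Maclaurin's inequality, which states that for nonnegative $\xi_1,\dots,\xi_n$,
$$\sum_{A\in\mathscr K(n,k)}\prod_{i\in A}\xi_i\le m\Big(\frac1n\sum_i\xi_i\Big)^k.\tag{5}$$
We also use that the sum of the products over all $j$-subsets of a list of nonnegative numbers is at most the $j$-th power of their sum, divided by $j!$.

**Type 2.** Fix $L$ and $T$. Let $\tau_i$ be the number of slots of $T$ in node $i$, and put $x_i=\tau_i/D$. By (4),
$$\frac1n\sum_ix_i\le\frac{2dt}{km}\le\frac{2t}m .$$
Suppose that $e_i$ users of $S$ contain $i$. The patterns realizing $(L,S,T)$ have total probability
$$\prod_{i\notin L}\binom{\tau_i}{e_i}\Big/\binom D{e_i}\ \le\ \prod_{A\in S}\ \prod_{i\in A\setminus L}x_i.\tag{6}$$

Let $2t/m\le\theta\le1-\alpha$ and $z=\theta m/(2t)\ge1$. The last product in (6) has at least $2t$ factors. Apply (5) with $\xi_i=1$ on $L$ and $\xi_i=zx_i$ elsewhere. The sum of (6) over all eligible $S$ is then at most
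$$\frac{z^{-2t}}{(t+1)!}\Big(\sum_A\prod_{i\in A\setminus L}zx_i\Big)^{t+1}\le\Big(\frac{2t}{\theta m}\Big)^{2t}\frac{\big(m(\alpha+\theta)^k\big)^{t+1}}{(t+1)!}.$$
There are $m$ choices of $L$ and at most $\binom{2m}t\le(2em/t)^t$ choices of $T$. Also $\beta^{|P|}\le2^{t+1}$. Since $16e^2<120$, the total weight for size $t$ is at most
$$2m^2\gamma^t,\qquad\text{where }\ \gamma=120(\alpha+\theta)^k/\theta^2.\tag{7}$$

*Case 1: $t\le\alpha m/4$.* Take $\theta=\alpha/2$. We have $m\le(e/\alpha)^k$, and $(3\alpha/2)^6\le\alpha/e$ because $\alpha\le1/2$. Since $k-2\ge k/3$,
$$\gamma=1080\,(3\alpha/2)^{k-2}\le1080\,m^{-1/18}\le m^{-1/20}$$
for large $n$. The sum of (7) over these $t>60$ is $O(1/m)$.

*Case 2: $\alpha m/4<t\le\varepsilon m$.* Here $\alpha<4\varepsilon$. Taking $\theta=2\varepsilon$ gives
$$\gamma\le120(6\varepsilon)^3/(2\varepsilon)^2<1/2.$$
Since $\alpha m\ge\sqrt m$, the sum of (7) is $O(m^22^{-\sqrt m/4})=O(1/m)$.

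**Type 4.** Fix a set $T$ of $t$ symbols. Now let $\tau_i$ count its active slots in node $i$, and put $\tau=\sum_i\tau_i$ and $x_i=\tau_i/D$. Then $\frac1n\sum_ix_i\le3t/(km)$.

Every pattern on these slots is obtained as follows. Choose $t-1$ users, and a possibly empty subset $B_A\subseteq A$ for each of them, so that node $i$ lies in exactly $\tau_i$ of the subsets. Then assign the corresponding incidences to the slots. For fixed users and subsets, the assignments have total probability
$$\prod_i\binom D{\tau_i}^{-1}\le\prod_ix_i^{\tau_i}=\prod_A\prod_{i\in B_A}x_i .$$

Take $z=m/t$. By (5), $\sum_A\prod_{i\in A}(1+zx_i)\le m(1+3/k)^k\le e^3m$. The total probability for $T$ is therefore at most
$$z^{-\tau}\frac{(e^3m)^{t-1}}{(t-1)!}\le\Big(\frac tm\Big)^{\tau}\cdot\frac tm\Big(\frac{e^4m}t\Big)^t.$$
By (4), $N\le3m$ and $t\le\varepsilon m$,
$$\sum_v(t/m)^{\min(3,d_v)}\le3m(t/m)^3+O(m/n)(t/m)^2\le6\varepsilon t^2/m .$$
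Hence the sum of $(t/m)^\tau$ over all $T$ is at most $(6e\varepsilon t/m)^t$. Since $\beta^{|P|}\le2^t$, the total weight for size $t$ is at most
$$\frac tm\,(12e^5\varepsilon)^t\le\frac tm\,2^{-t}.$$
The sum over $t$ is $O(1/m)$. ∎

## Appendix B

Here we prove Lemma 7 for type 3. We first show that, for every node $i$ and every user $L$,
$$\sum_{v\in V_i}|d_v-d|=O\Big(\frac D{\sqrt n}\Big),\qquad\sum_A\big||A\setminus L|-d\big|=O\Big(\frac{dm}{\sqrt n}\Big).\tag{8}$$

If $k\ge\sqrt n$, each term of the first sum is at most $2=O(d/\sqrt n)$. Suppose that $k<\sqrt n$. The integers $d_v-k$, $v\in V_i$, differ by at most one, so their mean absolute value is $|D/w_i-k|=O(k^2/n)$. Also $k-d=k^2/n=O(d/\sqrt n)$. In both cases the first estimate follows from $w_id=O(D)$.

For a uniformly random user $A$, the variable $|A\setminus L|$ is hypergeometric. Its mean is $d$ and its variance is at most $\alpha d=d^2/(n-k)$. This gives the second estimate.

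Now fix $L$ and $t$. Group the deficient triples that some pattern realizes according to the numbers $e_i$, $i\in[n]$, and $\tau_i$, $i\notin L$, defined as for type 2. Counting the choices of $L$ and $t$ as well, there are $\exp(O(n^2))=\exp(o(dm))$ groups. Consider one group. Let $h$ be the binary entropy function in nats, and put
$$\sigma=\frac{t+1}m,\qquad\sigma_i=\frac{e_i}D,\qquad\Phi=D\sum_{i\notin L}h(\sigma_i).$$
For $i\notin L$, let $\eta_i=(\tau_i-e_i)/D\ge0$.

By (8), both $\sum_{i\notin L}\tau_i$ and $\sum_{i\notin L}e_i$ equal $dt+O(dm/\sqrt n)$. Averaged over $i\notin L$, therefore, $\sigma_i$ is $\sigma+o(1)$ and $\eta_i$ is $o(1)$. Concavity of $h$ gives
$$D\sum_{i\notin L}h(\eta_i)=o(dm).\tag{9}$$

*The probability.* We have $\binom{\tau_i}{e_i}\le\binom D{\tau_i-e_i}\le e^{Dh(\eta_i)}$ and $\binom D{e_i}\ge e^{Dh(\sigma_i)}/(D+1)$. By (9), the left side of (6) is at most $\exp(-\Phi+o(dm))$.

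*The number of sets $S$.* Choose one of the sets $S$ of the group uniformly at random, and let $\pi_A=\Pr(A\in S)$. By subadditivity of entropy and concavity, the logarithm of their number is at most
$$\sum_Ah(\pi_A)=\frac1k\sum_{i\in[n]}\sum_{A\ni i}h(\pi_A)\le\frac Dk\sum_{i\in[n]}h(\sigma_i)\le\frac\Phi3+D\ln2 .$$
Here $D=dm/(n-k)=o(dm)$.

*The number of sets $T$.* Argue in the same way with $\pi_v=\Pr(v\in T)$, and use $d_v\ge2$. The logarithm of their number is at most
$$\frac12\sum_{i\notin L}\sum_{v\in V_i}d_vh(\pi_v)\le\frac D2\sum_{i\notin L}h(\sigma_i+\eta_i)\le\frac\Phi2+o(dm).$$
The last step uses $h(a+b)\le h(a)+h(b)$ and (9).

Since $\beta^{|P|}\le\beta^{km}=\exp(o(dm))$, the group has total weight at most
$$\exp\big(-\Phi/6+o(dm)\big).\tag{10}$$

*A lower bound on $\Phi$.* Let $W$ be the $n\times m$ incidence matrix of nodes and users, and let $J$ be the all-ones matrix. Then
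$$WW^T=\binom{n-2}{k-1}I+\binom{n-2}{k-2}J.$$
It follows that $\|W\mathbf f\|^2\le\binom{n-2}{k-1}\|\mathbf f\|^2$ whenever the entries of $\mathbf f$ sum to zero. Take $\mathbf f=\mathbf 1_S-\sigma\mathbf 1$, for which $(W\mathbf f)_i=D(\sigma_i-\sigma)$ and $\|\mathbf f\|^2=m\sigma(1-\sigma)$. This gives
$$\frac1{n-k}\sum_{i\notin L}(\sigma_i-\sigma)^2\le\frac n{k(n-1)}\,\sigma(1-\sigma)\le\frac{\sigma(1-\sigma)}2 .$$
Furthermore,
$$h(\sigma_i)\ge\sigma_i(1-\sigma_i)=\sigma(1-\sigma)+(1-2\sigma)(\sigma_i-\sigma)-(\sigma_i-\sigma)^2 .$$
Averaging over $i\notin L$ gives $\Phi/(dm)\ge\sigma(1-\sigma)/2-o(1)$. For type 3 we have $\sigma(1-\sigma)\ge\varepsilon/4$, so $\Phi\ge\varepsilon dm/10$ for large $n$.

Summing (10) over all groups, the total weight is at most $\exp(-\varepsilon dm/60+o(dm))=O(1/m)$. ∎
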